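# A Quadratic Separation Between Projection and Search for Mini-Batch Variance-Reduced PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Li proposed an adaptive learning rate for two variance-reduced PCA algorithms, based on the updates of Oja and of Krasulina. We ask how much can be gained by changing these learning rates. For $n$ points in the unit ball, eigengap $\Delta$ and target accuracy $\epsilon$, let $K=1/(\sqrt n\max\{\Delta,\epsilon\})$.

First, for $n$ a power of two and at least polylogarithmic in $K$, we construct data with gap at least $\Delta$ on which the Oja version needs $\widetilde\Omega(K)$ passes. This holds for every adaptive nonnegative learning-rate rule, provided that the batch size is at least polylogarithmic or the noisy steps have at most inverse-polylogarithmic rates. Under the same conditions, it also holds for the Krasulina version with Xu and Li's rate.

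Second, for every batch size up to $\sqrt n$, we give an explicit schedule, varying within epochs, with which the Krasulina version needs only $\widetilde O(1+\sqrt K)$ passes. It succeeds from a random start with probability $0.9$ and does not need to know the gap. Learning rates alone thus attain the complexity $\widetilde O(n+n^{3/4}/\sqrt{\max\{\Delta,\epsilon\}})$ of accelerated shift-and-invert.

## 1 Introduction

Given $c_1,\dots,c_n\in\mathbb R^d$ with $\|c_i\|\le1$, the leading principal component solves

$$\max_{\|x\|=1}x^\top Ax,\qquad A=\frac1n\sum_{i=1}^nc_ic_i^\top. \tag{1}$$

Xu and Li [1] showed that deterministic Riemannian gradient descent solves Problem (1) at a rate inversely proportional to the larger of the gap and the accuracy. Their analysis led them to the learning rate $\tau/(x^\top Ax)$. They tested it in two versions of variance-reduced PCA (VR-PCA): a projection method based on Oja's update, and a search method based on Krasulina's. Both improved considerably, and the Oja version was the faster one. No guarantee was given for either.

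Our *first goal* is to bound what tuning can achieve for the Oja version. Large rates make the distance from the snapshot grow exponentially, and the resulting noise erases progress. We show that adaptivity does not avoid this effect.

Our *second goal* is to show that the Krasulina version can go much further. Its first step after a snapshot is exact and can be made very long. Such a step amplifies earlier sampling errors, which then raise the variance of later steps. We construct a schedule for which this feedback stays under control.

With $K=1/(\sqrt n\max\{\Delta,\epsilon\})$, our contributions are as follows.

- We prove a lower bound of $\widetilde\Omega(K)$ passes for the Oja version under adaptive rates, and for the Krasulina version under rates up to $\tau/(x^\top Ax)$. It needs mild conditions on $n$, and either polylogarithmically large batches or polylogarithmically small noisy steps (Theorem 1).
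- We prove that an explicit schedule gives the Krasulina version a global bound of $\widetilde O(1+\sqrt K)$ passes, with probability $0.9$, for batch sizes up to $\sqrt n$ (Theorem 2).

## 2 Related Work

Shamir [2] introduced VR-PCA and proved that $O((n+\Delta^{-2})\log\frac1\epsilon)$ sample evaluations suffice from a warm start. He later used one power iteration to improve a random start [3], a device that we borrow. De Sa et al. [4] and Kim and Klabjan [5] added momentum, which accelerates the iteration count when batches are large.

The order $n^{3/4}/\sqrt\Delta$ and its gap-free analogue were obtained by shift-and-invert with accelerated linear solvers [6, 7]. The bound of [7] is further refined by the stable rank, and we do not match that refinement. Allen-Zhu [8] showed that an epoch of stochastic variance-reduced gradient descent (SVRG) on the resulting subproblems acts like a gradient step of length about $\sqrt n$. He then applied momentum between epochs. We use the same view of an epoch. To our knowledge, the accelerated complexity was not previously known for VR-PCA itself, nor was a lower bound against adaptive rates.

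Acceleration of linear iterations by Chebyshev steps goes back to Young [9]. Our ordering of the steps is modeled on that of Lebedev and Finogenov [10]. Agarwal et al. [11] studied the stability of that ordering through partial products, as we do. Our schedule must also tolerate steps that are perturbed by the Rayleigh quotient, and noise whose size depends on earlier noise. Geometric decay of the rate is a known way to reduce noise in a last iterate [12].

Table 1: Sample evaluations for Problem (1), up to logarithmic factors, where $\bar\Delta=\max\{\Delta,\epsilon\}$.

| | METHOD | BOUND |
|---|---|---|
| [2] | Oja version, warm start | $n+\Delta^{-2}$ |
| [4] | momentum, warm start | $n+\sqrt d\,\Delta^{-2}$ |
| [6, 8] | accelerated shift-and-invert | $n+n^{3/4}\bar\Delta^{-1/2}$ |
| Theorem 1 | Oja version, any rule satisfying (4) | at least $\sqrt n\,\bar\Delta^{-1}$ |
| Theorem 2 | Krasulina version, batch size at most $\sqrt n$ | $n+n^{3/4}\bar\Delta^{-1/2}$ |

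## 3 Notions and Notations

Let $A$ have eigenvalues $1\ge\lambda_1\ge\dots\ge\lambda_d\ge0$, not all equal, and orthonormal eigenvectors $v_i$. The matrix $H=\lambda_1I-A$ has eigenvalues $\mu_i=\lambda_1-\lambda_i$. The gap $\Delta$ is the smallest positive $\mu_i$. It is an absolute gap, whereas [1] uses a relative one. The error of a unit vector is $e(x)=x^\top Hx$, and $\sin^2(x)$ is its squared distance from the leading eigenspace. For $N(w)=w/\|w\|$ we have

$$\|N(w)-N(w')\|\le2\|w-w'\|/\|w\|. \tag{2}$$

Algorithms 1 and 2 of [1] run in epochs, and we start them from a uniformly random unit vector. An epoch takes the current point as its snapshot $\tilde x=x_0$ and performs $m=\lceil n/b\rceil$ iterations

$$x_{t+1}=N(x_t+\eta_tg_t),\qquad g_t=G(A_t,x_t)-G(A_t,\tilde x)+G(A,\tilde x). \tag{3}$$

Here $A_t$ is the average of $c_ic_i^\top$ over a fresh uniformly random subset of $b$ indices, and

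$$\text{Oja: }G(B,x)=Bx,\qquad\qquad\text{Krasulina: }G(B,x)=Bx-(x^\top Bx)x.$$

An epoch costs $\Theta(n)$ sample evaluations, or $\Theta(1)$ passes. Any convention may be used for $N(0)$.

In [1], $\eta_t=\tau/(\tilde x^\top A\tilde x)$. We allow any *rule*, meaning that $\eta_t\ge0$ may depend on the data, the whole past and private randomness, but not on the batch about to be drawn. In particular, a rule may know $v_1$.

The letters $C,c$ denote positive absolute constants that may change from line to line. The notations $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log(nd/\epsilon)$.

## 4 Lower-Bound Analysis

**Theorem 1** *There is an absolute constant $c_*>0$ such that the following holds for every $\tau\ge1$ and every power of two $n\ge n_0(\tau)$. Let $\Delta\in(0,1)$ and $\ell=\log(n/\Delta)$, and suppose that $n\ge\ell^5$ and*

$$S:=\frac{c_*}{\ell^3\sqrt n\,\Delta}\ge1.$$

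*Then there are $n$ points in the unit ball of dimension $O(\ell)$, with gap $\Delta$, that have the following property. Take any $b\le n/2$ and any rule such that*

$$b\ge\ell^{14},\qquad\text{or}\qquad\eta_t\le\ell^{-7}\ \text{ for all }t\ge1\text{ in every epoch}. \tag{4}$$

*Run either the Oja version, or the Krasulina version with the further restriction that all rates are at most $\tau/(\tilde x^\top A\tilde x)$. With probability at least $1-1/n$, every iterate of the first $\lfloor S\rfloor$ epochs satisfies $\sin^2(x)\ge\frac34$ and $e(x)\ge\frac34\Delta$.*

**Proof** Let $\omega=18\ell$. Let $d$ be a power of two in $[C_*\omega,2C_*\omega)$, where $C_*$ is a large absolute constant. Put

$$g=d\Delta,\qquad h=g\sqrt n,\qquad\beta=30\omega h.$$

The hypotheses give $e^{-\ell}\le h\le Cc_*\ell^{-2}$. In particular, $\beta\le\omega/4$.

*The data.* Evaluate the $d^4$ polynomials of degree at most three over $\mathbb F_d$ at all field elements, and apply a balanced map to $\{\pm1\}$. This gives $d^4$ sign vectors with 4-wise independent uniform coordinates. Since $d^4$ divides $n$, we may repeat them equally often to obtain $\sigma_1,\dots,\sigma_n$. Set

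$$D=\mathrm{diag}(1,1-g,\dots,1-g),\qquad c_i=d^{-1/2}D^{1/2}\sigma_i.$$

Then $A=D/d$ has gap $\Delta$, and $e(x)=\Delta\sin^2(x)$. It suffices to keep $|v_1^\top x|$ below $\frac12$.

*One iteration.* Write $z=x-\tilde x$ and $r=\|z\|$. Let $\theta=\eta/(d+\eta)$ for Oja and $\theta=\eta/d$ for Krasulina. In both cases $\theta\le\min\{\eta,2\tau\}$. With $\Xi=\theta d(A_t-A)$, update (3) becomes

$$x'=N(x+\xi+\delta),\qquad\|\delta\|\le\theta g,$$

where

$$\xi=\Xi z\quad\text{(Oja)},\qquad\xi=\Xi z-\big((x+\tilde x)^\top\Xi z\big)x-(\tilde x^\top\Xi\tilde x)z\quad\text{(Krasulina)}.$$

At $t=0$ we have $z=0$, and we set $\Xi=0$.

By 4-wise independence, $W=\sigma\sigma^\top-I$ satisfies $\mathbb EW^2=(d-1)I$ and $\mathbb E(q^\top Wz)^2\le2\|q\|^2\|z\|^2$. Let $\nu=\theta^2\frac{n-b}{b(n-1)}\ge\frac{\theta^2}{2b}$, and let $\perp$ denote the component orthogonal to $x$. Conditionally on the past,

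$$\mathbb E\xi=0,\qquad\mathbb E(q^\top\xi)^2\le32\nu r^2\|q\|^2,\qquad\mathbb E\|\xi_\perp\|^2\ge\tfrac d2\nu r^2. \tag{5}$$

For the last bound, $\Xi z$ has mean square norm at least $(1-g)^2(d-1)\nu r^2$, while $\Xi z-\xi_\perp$ has mean square norm $O(\nu r^2)$. We also have $\|\xi\|\le4r\|\Xi\|$ and $\mathbb E\|\Xi\|^2\le\nu d^2$.

Call the iteration *good* if $\|\Xi\|\le\ell^{-4}$. For $t\ge1$, condition (4) gives $\theta^2/b\le4\tau^2\ell^{-14}$. Hoeffding's inequality, which also holds without replacement, can be applied to each entry. It shows that an iteration is bad with probability at most

$$2d^2\exp\big(-b\ell^{-8}/(2\theta^2d^2)\big)\le e^{-\ell^2}.$$

In a good iteration, the point $x^\circ=N(x+\xi)$ satisfies, by (2),

$$\|x^\circ-x\|\le8\ell^{-4}r,\qquad\|x'-x^\circ\|\le3\theta g\le h/4. \tag{6}$$

*The potential.* Put $a=v_1^\top x$, $\tilde a=v_1^\top\tilde x$ and

$$U(x)=\omega a-\beta\log\frac r{3h}.$$

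Since $|a-\tilde a|\le r$, we have $U\ge\omega\tilde a$ for $r\le2h$, and $U\le\omega\tilde a$ for $4h\le r\le8h$. As in the usual pasting of superharmonic functions, we may therefore define

$$V=\min\{U,\omega\tilde a\}\ \text{ for }r\le8h,\qquad V=U\ \text{ for }r\ge4h.$$

Then $V\le U$ everywhere, and

$$\omega a-C\ell^2h\le V\le\omega a+8\omega h. \tag{7}$$

We claim that every iteration satisfies

$$\mathbb E\,e^{V(x')}\le e^{Chb/n}e^{V(x)}+e^{\omega/3}. \tag{8}$$

Bad iterations contribute at most $e^{2\omega-\ell^2}\le1$. For good iterations there are three cases, which together are exhaustive.

**Case 1:** $a<\frac14$. By (6) and (7), $V(x')\le0.3\omega$.

**Case 2:** $r\le4h$ and $V(x)=\omega\tilde a$. By (6), $\|x'-\tilde x\|\le8h$, so $V(x')\le V(x)$.

**Case 3:** $a\ge\frac14$, $r\ge h$ and $V(x)=U(x)$. Let $\Gamma=\omega r^2+\beta$ and $k=\omega v_1+\beta\tilde x/r^2$. Since $\tilde x^\top x=1-r^2/2$ and $\|\tilde x_\perp\|\le r\le2$,

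$$r^2k^\top x\ge\Gamma/8,\qquad r^2\|k_\perp\|\le2\Gamma,\qquad r^2\|k_\perp\|^2\le2\omega\Gamma. \tag{9}$$

Normalization has the expansion

$$x^\circ-x=\xi_\perp-(x^\top\xi)\xi_\perp-\tfrac12\|\xi_\perp\|^2x+O(\|\xi\|^3).$$

Substituting it in $U=\omega v_1^\top x-\frac\beta2\log(2-2\tilde x^\top x)+\text{const}$ gives

$$\begin{aligned}e^{U(x^\circ)-U(x)}={}&1+k_\perp^\top\xi-\tfrac12\|\xi_\perp\|^2k^\top x\\&-(x^\top\xi)(k_\perp^\top\xi)+\beta r^{-4}(\tilde x_\perp^\top\xi)^2+\tfrac12(k_\perp^\top\xi)^2+O(\omega^2\Gamma\|\Xi\|^3).\end{aligned}$$

We take expectations using (5) and (9).

- The linear term has mean zero.
- The next term has mean at most $-d\nu\Gamma/32$.
- The other three quadratic terms have total mean at most $C\omega\nu\Gamma$, with $C$ independent of $C_*$.
- On good iterations, the remainder contributes $O(\omega^2\Gamma\ell^{-4}\nu d^2)=O(\nu\Gamma)$.

The linear and quadratic terms are bounded by a polynomial in $\ell$. Restricting them to good iterations therefore changes their total mean by at most $e^{-\ell^2/2}$. For large $C_*$, we obtain

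$$\mathbb E\big[e^{U(x^\circ)-U(x)};\text{ good}\big]\le\exp(-\omega\beta\theta^2/b)+e^{-\ell^2/2}.$$

By (6), $U(x')-U(x^\circ)\le3\theta g(\omega+2\beta/h)\le C\omega\theta g$. Whatever $\theta$ the rule has chosen,

$$C\omega\theta g-\frac{\omega\beta\theta^2}b\le\frac{C^2\omega g^2b}{4\beta}=O(hb/n).$$

Since $V\le U$, this proves (8).

*Conclusion.* By (7), changing the snapshot multiplies $e^V$ by at most $e^{C\ell^2h}$. Also $mb\le2n$. Over $\lfloor S\rfloor$ epochs, these factors and those in (8) have product at most $e^{CS\ell^2h}\le2$, if $c_*$ is small.

Let $\pi_j$ be their running product after $j$ iterations. There are at most $e^\ell$ iterations, so

$$e^{V_j}/\pi_j+(e^\ell-j)e^{\omega/3}$$

is a nonnegative supermartingale. A uniform start satisfies $\mathbb Ee^{\omega a}\le e^{\omega^2/(2d)}\le e^{\omega/3}$. By (7) and the maximal inequality, $a$ reaches $\frac12$ with probability at most $Ce^{\ell+\omega/3-\omega/2}=Ce^{-2\ell}$. The same argument applies to $-v_1$. $\square$

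**Remark 1** Condition (4) never restricts the first iteration of an epoch. For $b\ge\ell^{14}$, it places no restriction on the Oja rates at all. Applying Theorem 1 with gap $2\max\{\Delta,\epsilon\}$ gives the bound $\widetilde\Omega(K)$ for reaching $e(x)<\epsilon$ on data with gap at least $\Delta$.

## 5 Upper-Bound Analysis

Choose large absolute constants $C_0,C_1,C_2$, in this order, and set

$$L=\lceil C_2\log(nd/\epsilon)\rceil,\qquad p=2-\frac1L,\qquad M=\sqrt n\,L^{-C_1},\qquad T_k=M2^{kp}.$$

In this section, $C$, $c$ and the exponents in $L^{O(1)}$ do not depend on $C_1$ or $C_2$. We use two kinds of epoch.

- A *jump* of size $\gamma$ has $\eta_0=\gamma$ and all other rates zero.
- A *cooling epoch* has $\eta_t=R_t-R_{t+1}$, where $R_t=4C_0Mn^{-t/m}$.

Define

$$u_0=0,\qquad u_{2j}=\frac{u_j}2,\qquad u_{2j+1}=1-\frac{u_j}2,\qquad\gamma_j=Mu_j^{-p}\quad(j\ge1).$$

A *round of order $k$* consists of $2^k$ cooling epochs, with a jump of size $\gamma_j$ between the $j$th and the $(j+1)$th. *Stage $k$* consists of $L^4$ rounds of order $k$.

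The schedule starts with one jump of size $1/(\tilde x^\top A\tilde x)$, which is a power iteration. It then runs stages $0,1,\dots,L$. Every rate after the first depends only on $n,d,b$ and $\epsilon$.

**Theorem 2** *Let $n\ge2$, $b\le\sqrt n$ and $\epsilon\in(0,1)$. Run the Krasulina version with this schedule on any data in the unit ball. With probability at least $0.9$, the following holds for every $k\le L$. At the end of stage $k$,*

$$e(x)<\epsilon\ \text{ if }\ T_k\max\{\Delta,\epsilon\}\ge1,\qquad\quad\sin^2(x)<\epsilon\ \text{ if }\ T_k\Delta\ge1.$$

*Some stage satisfies the first condition, and the earliest such stage ends within $\widetilde O(1+\sqrt K)$ epochs.*

**Proof** Condition on the point obtained from the power iteration, and start an unnormalized sequence $w$ there. Since $G(A,x)=e(x)x-Hx$, update (3) is equivalent to $x_t=N(w_t)$ with

$$w_{t+1}=(I-\theta_tH)w_t+\theta_t\xi_t,\qquad\theta_t=\frac{\eta_t}{1+\eta_te(x_t)},\qquad\xi_t=\|w_t\|\big(g_t-G(A,x_t)\big). \tag{10}$$

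The step $\theta_t$ is determined by the past. The noise $\xi_t$ has conditional mean zero and vanishes at $t=0$. For a single data point,

$$\|G(c_ic_i^\top,x)-G(c_ic_i^\top,\tilde x)\|\le3|c_i^\top(x-\tilde x)|+|c_i^\top\tilde x|\,\|x-\tilde x\|.$$

The root mean square of the right side over $i$ is at most $4\sqrt{\lambda_1}\|x-\tilde x\|$. By (2), within an epoch,

$$\mathbb E\|\xi_t\|^2\le\frac{64\lambda_1}b\,\mathbb E\|w_t-w_0\|^2. \tag{11}$$

Put $\phi=1/L$. We analyze a *clipped* process, in which a jump of size $\gamma$ uses $\max\{\theta_0,\gamma\cos\phi\}$ in place of $\theta_0$. If $w$ becomes zero, it stays zero. At the end we show that, with high probability, neither modification takes effect.

For $\gamma\cos\phi\le\theta\le\gamma$, we have $(1-\theta\mu)^2\le1-2\gamma\mu\cos\phi+\gamma^2\mu^2$. Accordingly, we assign the *envelopes*

$$Q(\mu)=|1-e^{\mathrm i\phi}\gamma\mu|\ \text{ to a jump},\qquad Q(\mu)=e^{-C_0M\mu}\ \text{ to a cooling epoch}.$$

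The envelope of a sequence of epochs is the product of their envelopes. Functions of $\mu$ are identified with vectors or diagonal matrices by evaluation at $\mu_1,\dots,\mu_d$. Let

$$y_i=\mathbb E(v_i^\top w)^2,\qquad\chi_k=1+T_k\mu,\qquad\psi_k=\frac{T_k\mu}{1+T_k\mu}.$$

A jump maps $y$ to a vector $y'\le Q^2y$. A cooling epoch also moves some mass between coordinates.

**Lemma 3** *Let $\kappa=\lambda_1L^{-C_1}$. A cooling epoch maps $y$ to $y'\le Q^2y+f$, where $f\ge0$ and $\langle\chi_0^2,f\rangle\le\kappa\langle\psi_0^2,y\rangle$.*

*Proof.* Since $m\ge\sqrt n$,

$$\eta_t\le R_t\frac{\log n}m\le CL^{1-C_1}\le1. \tag{12}$$

Hence $\theta_t\in[\eta_t/2,\eta_t]$ and $\sum_t\eta_t^2/b\le CL^{2-2C_1}$.

Write $w_t=\bar w_t+\zeta_t$, where $\bar w_t=\prod_{s<t}(I-\theta_sH)w_0$. Then

$$|v_i^\top(\bar w_t-w_0)|\le\min\{1,R_0\mu_i\}|v_i^\top w_0|,\qquad\mathbb E\|\zeta_{t+1}\|^2\le\mathbb E\|\zeta_t\|^2+\eta_t^2\,\mathbb E\|\xi_t\|^2.$$

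By (11), the quantity $X=\max_t\mathbb E\|w_t-w_0\|^2$ satisfies $X\le C\langle\psi_0^2,y\rangle+X/2$. Thus $X\le C\langle\psi_0^2,y\rangle$.

Next, (10) gives

$$\mathbb E(v_i^\top w_{t+1})^2\le e^{-\eta_t\mu_i}\mathbb E(v_i^\top w_t)^2+\eta_t^2\,\mathbb E(v_i^\top\xi_t)^2.$$

Since $R_0-R_m\ge2C_0M$, we may take

$$f_i=\sum_t\eta_t^2e^{-\mu_i(R_{t+1}-R_m)}\mathbb E(v_i^\top\xi_t)^2.$$

Using (12) and $\mu,R_m\le1$,

$$\chi_0\,\eta_te^{-\mu(R_{t+1}-R_m)/2}\le C\frac{\log n}m(1+M\mu)R_te^{-\mu R_t/2}\le\frac{CM\log n}m.$$

Therefore $\langle\chi_0^2,f\rangle\le C\lambda_1XM^2\log^2n/(mb)\le\kappa\langle\psi_0^2,y\rangle$. $\square$

Within a round, a *segment of order $k$* consists of the cooling epochs numbered $a2^k+1,\dots,(a+1)2^k$, for some integer $a\ge0$, and the jumps between them. For $k\ge1$, it is made of two segments of order $k-1$ and a middle jump. Since $u_j\in[\frac12,1]$ for odd $j$,

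$$\gamma_j\le4T_h\quad\text{whenever $j$ is an odd multiple of }2^h. \tag{13}$$

**Lemma 4** *There is $\Lambda=L^{O(1)}$, with $\Lambda\ge1$, such that the following hold.*

*(i) The envelope $P_k$ of a round of order $k$ is at most $1/(1+cT_k\mu)$.*

*(ii) In a segment of order $k$, take the first or the last $r$ cooling epochs, where $1\le r<2^k$, and the jumps between them. With or without the adjacent jump of the segment, their envelope is at most $\Lambda/(1+Mr^p\mu)$.*

*Proof.* For $u\in[0,1]$ and $z\ge0$, define

$$\Pi_u(z)=\prod_{q\in\mathbb Z\setminus\{0\}}\left|1-e^{\mathrm i\phi}\frac{z^p}{|2q+u|^p}\right|.$$

We first show that

$$\Pi_u(z)\le C(1+z)^{-p}e^{-cz/L}. \tag{14}$$

For $z\le100$, this follows from $\log\Pi_u(z)\le Cz^p$. For $z>100$, let $F(s)=\log\big|1-e^{\mathrm i\phi}|s|^{-p}\big|$. The classical formula $\int_0^\infty\log(1+\zeta s^{-p})\,ds=\pi\zeta^{1/p}/\sin(\pi/p)$ holds for $\zeta\notin(-\infty,0]$. It yields

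$$\int_0^\infty F=\frac{\pi\cos((\pi-\phi)/p)}{\sin(\pi/p)}\le-\frac cL,$$

because $(\pi-\phi)/p-\pi/2=(\pi/2-1)/(pL)$.

Let $s_q=(2q+u)/z$, and let $\bar F_q$ be the mean of $F$ on $[s_q-1/z,s_q+1/z]$. These intervals tile the line, so $\sum_q\bar F_q\le-cz/L$. Moreover, $\bar F_0\ge p\log z-C$. To prove (14), it remains to show that $\sum_{q\ne0}(F(s_q)-\bar F_q)\le C$.

For $s>0$, write $F=\operatorname{Re}\log(s^p-e^{\mathrm i\phi})-p\log s$, and note that $|s^p-e^{\mathrm i\phi}|\ge s^{p-1}|s-1|$. Differentiating twice gives $|F''(s)|\le8/\operatorname{dist}(s,\{0,\pm1\})^2$. Put $D_q=z\operatorname{dist}(s_q,\{0,\pm1\})$. If $D_q\ge2$, the midpoint error is at most $C/D_q^2$, and these errors have bounded sum. Only a bounded number of indices remain, and each contributes at most $C$:

- Near $0$, we have $|s_q|\ge1/z$. Thus $F(s_q)\le p\log z+C$ and $\bar F_q\ge p\log z-C$.
- Near $\pm1$, we have $F(s)=\log(\phi+||s|-1|)+O(1)$. Thus $F(s_q)\le\log\max\{\phi,1/z\}+C$ and $\bar F_q\ge\log\max\{\phi,1/z\}-C$.

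This proves (14).

Now take a segment $B$ of order $k$ and index $a$, and put $z=(T_k\mu)^{1/p}$. By induction on $k\ge1$, its jumps have the values

$$u_j=2^{-k}|2q+u_a|,\qquad-2^{k-1}\le q<2^{k-1},\quad q\ne0.$$

Their envelopes are therefore factors of $\Pi_{u_a}(z)$. The missing factors have $|2q+u_a|\ge2^k$, and this also holds for $k=0$.

If $M\mu\le\frac12$, the inequality $1-s\ge e^{-2s}$ on $[0,\frac12]$ shows that the missing factors have product at least $e^{-C2^kM\mu}$. For large $C_0$, this exceeds the envelope of the cooling epochs, so $Q_B\le\Pi_{u_a}(z)$.

If $M\mu>\frac12$, we use $|2q+u_a|\ge|q|$ to get $\sum_j\log(1/u_j)\le2^{k+1}$. Then $\log Q_B\le-(C_0-9)2^kM\mu\le-3z$. In both cases,

$$Q_B\le\max\{\Pi_{u_a}(z),e^{-3z}\}\le C(1+z)^{-p}e^{-cz/L}. \tag{15}$$

For (i), a round has $u_a=0$, and $e^{-3z}\le1/(1+z^p)$. It remains to bound $\Pi_0$.

- For $z\le1$, every factor is at most one, and the two factors $q=\pm1$ give $\Pi_0(z)\le1-z^p/4$.
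- For $z$ above a large constant $z_*$, use (14).
- On $[1,z_*]$, the product converges uniformly as $L\to\infty$ to $\big(\frac{\sin(\pi z/2)}{\pi z/2}\big)^2\le4/\pi^2$. It is thus at most $\frac12$ when $C_2$ is large.

For (ii), split the epochs according to the binary digits of $r$. Each piece is a segment of some order $h$, together with at most one jump whose index is an odd multiple of $2^h$. The orders are distinct. By (13) and (15), a piece has envelope at most $Ce^{-cz_h/L}$, where $z_h=2^h(M\mu)^{1/p}$.

The envelope of a piece is at most one if $z_h\ge CL$. It is also at most one if $4z_h^p\le1$, since all its jumps then have $\gamma\mu\le1$. Only $O(\log L)$ pieces fall between these ranges. Hence all the pieces other than the largest contribute $L^{O(1)}$. The largest has $2^h\ge r/2$ and contributes at most $CL^2/(1+Mr^p\mu)$. $\square$

We next dominate the second moments by a linear system. Start with $Y=y$. Update $Y\leftarrow Q^2Y$ at a jump, and $Y\leftarrow Q^2Y+f$ at a cooling epoch, with $f$ from Lemma 3. Then $y\le Y$ throughout.

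At each cooling epoch, write $f=EY$ with $E=f(\psi_0^2)^\top/\langle\psi_0^2,Y\rangle$. If the denominator vanishes, then $f=0$ and we take $E=0$. These matrices are deterministic and entrywise nonnegative, and

$$\langle\chi_0^2,EZ\rangle\le\kappa\langle\psi_0^2,Z\rangle\quad\text{for all }Z\ge0.$$

Expand the product of the update matrices over a segment $B$ as $Q_B^2+E_B$, where $E_B$ collects the terms with at least one factor $E$. Similarly, let $Q_{B,j}^2+E_{B,j}$ be the product from the start of $B$ until just before its jump $j$.

**Lemma 5** *There is $\kappa'=L^{O(1)}\kappa$ such that, for every segment $B$ of order $k\le L$ and every $Z\ge0$,*

$$\sum_{j\in B}(\gamma_j\mu\,Q_{B,j})^2\le CL\Lambda^2\psi_k^2, \tag{16}$$

$$\langle\chi_k^2,E_BZ\rangle\le\kappa'\langle\psi_k^2,Z\rangle, \tag{17}$$

$$\sum_{j\in B}\langle(\gamma_j\mu)^2,E_{B,j}Z\rangle\le\kappa'\langle\psi_k^2,Z\rangle. \tag{18}$$

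*Proof.* Suppose that jump $j$ follows $a2^h$ cooling epochs of $B$, with $a$ odd. By (13) and Lemma 4(ii), $\gamma_j\mu Q_{B,j}\le4\Lambda a^{-p}\psi_k$. Squaring and summing over $a$ and $h$ gives (16).

For $h\le k$, number the $J=2^{k-h}$ subsegments of order $h$ by $a=0,\dots,J-1$. Let $Q^-$ and $Q^+$ be the envelopes of the parts of $B$ before and after subsegment $a$. Lemma 4(ii) gives

$$\psi_hQ^-\le\frac{4\Lambda}{(a+1)^p}\psi_k,\qquad\chi_kQ^+\le4\Lambda\Big(\frac J{J-a}\Big)^p\chi_h. \tag{19}$$

These inequalities are immediate when the corresponding part is empty. Let $\delta_k$ and $o_k$ be the best constants in (17) and (18), respectively, over all segments of order $k$.

Group the terms of $E_B$ by the smallest subsegment that contains all their factors $E$. If this subsegment has order zero, the group is a single matrix $E$ between the squared outer envelopes. If it has order $h\ge1$, both of its halves contain a factor $E$, and the group sums to

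$$(Q^+)^2\,E_{\rm right}Q_{\rm mid}^2E_{\rm left}\,(Q^-)^2.$$

We have $\chi_h\le4\chi_{h-1}$, $Q_{\rm mid}\le4\chi_{h-1}$ and $\psi_{h-1}\le\psi_h\le1$. Hence

$$\langle\chi_h^2,E_{\rm right}Q_{\rm mid}^2E_{\rm left}Z\rangle\le256\,\delta_{h-1}^2\langle\psi_h^2,Z\rangle.$$

Combine this with (19) and $\sum_a\big(\frac J{(a+1)(J-a)}\big)^{2p}\le C$ to obtain

$$\delta_k\le C\Lambda^4\Big(\kappa+\sum_{h<k}\delta_h^2\Big).$$

Since $\kappa\le L^{-C_1}$ with $C_1$ large, induction gives $\delta_k\le2C\Lambda^4\kappa$ for all $k\le L$.

For (18), group the terms by the smallest subsegment that contains all their factors $E$ and also the jump $j$. Its left half contains a factor $E$. The jump $j$ is either its middle jump or lies in its right half. Apply the first inequality of (19) to the part before the subsegment, and (17) to the left half. In the second case, also apply (16) and (18) to the right half. This gives

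$$o_k\le C\Lambda^2\sum_{h<k}\delta_h\,(1+L\Lambda^2+o_h).$$

Induction yields $o_k\le L^{O(1)}\kappa\le1$. $\square$

We can now finish the proof of Theorem 2.

*The start.* After the power iteration, $\alpha=v_1^\top w$ satisfies $\alpha^2=\lambda_1^2s_1^2/\sum_i\lambda_i^2s_i^2$, where the $s_i$ are independent standard Gaussians. Since $\operatorname{tr}A\le1$, we have $\sum_i\lambda_i^2\le\min\{\lambda_1,d\lambda_1^2\}$. With probability at least $0.95$, therefore,

$$\alpha^2\ge c\max\{\lambda_1,1/d\}. \tag{20}$$

Assume (20). Below, $\varrho$ denotes any quantity bounded by $L^{O(1)}(\kappa+e^{-cL^2})$.

There are at most $2L^5$ rounds. Each maps $Y$ to $P_k^2Y+E_BY$, with $P_k\le1$. By (17), the total mass of $Y$ between rounds stays below $2$, and the terms $E_BY$ add at most $\varrho$ in all.

*The leading component survives.* By (10), $v_1^\top w$ is a martingale. Its final variance is at most the added mass $\varrho$. Kolmogorov's inequality shows that, except with probability $\varrho/\alpha^2$,

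$$\|w\|^2\ge\alpha^2/4\quad\text{at all times}. \tag{21}$$

*No jump is clipped.* Stage $0$ has no jumps. For $k\ge1$, consider the coordinates with $T_k\mu_i>1/(4L^2)$. By Lemma 4(i), the envelope of stage $k-1$ is at most $e^{-cL^2}$ on them. Their mass at the start of any round of stage $k$ is thus at most $\varrho$.

Define

$$\Sigma=\sum_{\text{jumps}}\ \sum_{i:\ \gamma\mu_i>1/(4L^2)}(\gamma\mu_i)^2(v_i^\top w)^2,$$

where $w$ is taken just before each jump. Jumps in stage $k$ have $\gamma\le T_k$, so only the coordinates just considered appear. Applying (16) to these coordinates and (18) to the remaining terms gives $\mathbb E\Sigma\le\varrho$.

Except with probability $\varrho/\alpha^2$, we therefore have $\Sigma\le\alpha^2/(64L^4)$. Together with (21), this shows that every jump satisfies

$$\gamma\,e(x)\le\frac1{4L^2}+\frac{4L^2\Sigma}{\|w\|^2}\le\frac1{2L^2}\le\frac1{\cos\phi}-1.$$

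The clipped process then coincides with the algorithm. It remains to bound the error at the end of stage $k$.

**Case 1:** $T_k\Delta\ge1$. Since $\psi_k(0)=0$, each round of this stage multiplies the mass on $\{\mu_i>0\}$ by at most $(1+c)^{-2}+\kappa'$, which is bounded away from one. At the end of the stage, this mass is at most $2e^{-cL^4}$. By (21) and Markov's inequality, $e(x)\le\sin^2(x)<\epsilon$, except with probability $Ce^{-cL^4}/(\epsilon\alpha^2)$.

**Case 2:** $T_k\epsilon\ge1$. Before the last round of the stage, the mass on $\{\mu_i>\epsilon/2\}$ is at most $\varrho$. We have $\mu P_k^2\le C\epsilon$ and $\mu\le\epsilon\chi_k^2$. After that round, (17) therefore gives

$$\mathbb E\sum_{\mu_i>\epsilon/2}\mu_i(v_i^\top w)^2\le\epsilon\varrho.$$

The other coordinates contribute at most $\epsilon/2$ to $e(x)$. By (21), $e(x)<\epsilon$ except with probability $\varrho/\alpha^2$.

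By (20), the failure probabilities over all stages sum to at most

$$L^{O(1)}\big(L^{-C_1}+de^{-cL^2}/\epsilon\big)\le0.05.$$

Finally, $T_k\ge M4^k/2$ for $k\le L$, and so $T_L\ge1/\epsilon$. The first $k$ with $T_k\max\{\Delta,\epsilon\}\ge1$ satisfies $2^k\le1+CL^{C_1/2}\sqrt K$. Its stage ends within $1+4L^42^k$ epochs. $\square$

**Remark 2** The value $p=2$ would give the Chebyshev spacing of long steps. Taking $p=2-1/L$ reduces each $T_k$ by at most a factor of two. In exchange it gives the decay $e^{-cz/L}$ in (14), which absorbs both the perturbation of the steps and the noise.

## 6 Projection Versus Search

By (12), the schedule of Theorem 2 satisfies condition (4) when Theorem 1 is applied as in Remark 1. The two theorems therefore compare the updates over the same class of rules. For example, let $\Delta=\epsilon=1/n$ with $n$ a large power of two, and let $b\le\sqrt n$. In the worst case, the Oja version needs $\widetilde\Omega(n^{1/2})$ passes under every rule satisfying (4). The Krasulina version needs only $\widetilde O(n^{1/4})$ passes under one such rule.

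The difference comes from the effective step $\theta$ in the noiseless update $I-\theta H$, shown in Table 2. For projection it is bounded however large the rate is. For search it can grow as the error falls.

Table 2: The two updates, for $b\le\sqrt n$ and under the assumptions of Theorem 1.

| | $\theta$ | $\sup_\eta\theta$ | PASSES, RATES AT MOST $\tau/(\tilde x^\top A\tilde x)$ | PASSES, BEST RULE |
|---|---|---|---|---|
| Oja | $\eta/(1+\eta\lambda_1)$ | $1/\lambda_1$ | $\widetilde\Omega(K)$ | $\widetilde\Omega(K)$ |
| Krasulina | $\eta/(1+\eta e(x))$ | $1/e(x)$ | $\widetilde\Omega(K)$ | $\widetilde O(1+\sqrt K)$ |

## 7 Conclusions

Under the assumptions of Theorem 1, no learning-rate rule takes the Oja version of VR-PCA below $\widetilde\Omega(K)$ passes. The rate of [1] leaves the Krasulina version at the same barrier. Long exact steps separated by cooling epochs bring the Krasulina version down to $\widetilde O(1+\sqrt K)$ passes, without momentum or linear-system solves. In the worst case, this reverses the ranking seen in the experiments of [1].

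Theorem 1 does not cover very small batches combined with large noisy steps. It concerns these two updates rather than all PCA algorithms, and we do not prove that $\sqrt K$ is optimal. The logarithmic factors in both theorems are large, and we make no claim about practical performance.
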